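# The Spectrum of the Sensor Sets the Regret Exponent in Average-Reward POMDPs with Known Observation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for POMDPs with a known observation model assume finitely many states and a lower bound on the smallest singular value of the sensor. When a continuous state is measured with noise, the singular values tend to zero. We show that learning is then governed by how fast they decay. Let $\kappa$ be the infimum of the $q$ for which they are $q$-summable. If the transition densities are bounded above and below and range over a compact set, regret $T^{(1+\kappa)/(2+\kappa)+o(1)}$ is achievable on a single trajectory against the optimal history-dependent policy. The unknown dynamics may depend on the current state in any measurable way and need not be identifiable. We prove a matching lower bound on the exponent for every additive sensor noise with a density on a torus. In every dimension, the minimax exponent is $1/2$ for Gaussian sensor noise, $3/5$ for Laplace noise and $2/3$ for uniform noise.

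## 1 Introduction

An agent in a Partially Observable MDP (POMDP) sees its environment only through a sensor. Often the sensor can be calibrated beforehand, while the dynamics must be learned online. Russo, Metelli and Restelli (2024) studied this situation under the average-reward criterion. They recover a finite transition matrix by inverting the known observation matrix, and they obtain $\widetilde{\mathcal O}(\sqrt T/\alpha^2)$ regret against stochastic belief-based policies. Here $\alpha$ is the smallest singular value of the observation matrix.

Calibrated sensors typically measure continuous quantities. The basic example is

$$s_{t+1}=f(s_t,a_t)+w_t,\qquad o_t=Ms_t+v_t, \tag{1}$$

where $f$ is unknown, $M$ selects the measured coordinates, and the noise laws are known. Here $\alpha=0$, and the unknown is a function instead of a matrix. We ask which property of a known sensor takes the place of $\alpha$, and what the optimal regret is.

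Consider (1) on a torus, with $f$ an arbitrary measurable map and $w_t$ having a continuous positive density. We prove that the minimax regret exponent is

$$\frac{1+\kappa}{2+\kappa},\qquad \kappa=\inf\Big\{q>0:\ \sum_k\big|\mathbb E\,e^{ik\cdot v}\big|^q<\infty\Big\}.$$

The exponent does not depend on the number of hidden coordinates, the number of actions, the mixing rate, or the smoothness of the process noise. Smoother sensor noise gives smaller regret, because it also limits what the optimal policy can exploit.

**Contributions.**

- We construct the Split-Chain Mixture (SCM) predictor. It never inverts the sensor, and its cumulative error is controlled by the sensor's singular values (Section 5).
- We combine it with optimism and prove the upper bound for general known sensors and general state spaces. The main step shows that on-policy exploration costs only a factor $T^{o(1)}$, although the model class is nonparametric (Section 6).
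- We prove a matching lower bound for sensors with bounded singular functions. This determines the exponent of (1) (Section 7).

The results are statistical. The algorithm uses a planning oracle and a very large finite set of models, and the factor $T^{o(1)}$ is not explicit.

## 2 Related Works

**Settings with Known Observation Model.** Jafarnia-Jahromi et al. (2022) bound the Bayesian regret by $T^{2/3}$ under consistency assumptions. Russo et al. (2025a) extend the $\sqrt T$ bound of Russo et al. (2024) to the optimal policy. These works, the closest to ours, treat finite models. For continuous states, recovering a density or a transition kernel through known noise is a deconvolution problem (Fan 1991; Lacour 2008). Its rates require smoothness of the unknown and get worse as the sensor noise gets smoother.

**Revealing POMDPs.** Finite average-reward models with unknown full-rank sensors are treated by Azizzadenesheli et al. (2016), Xiong et al. (2022) and Russo et al. (2025b). Episodic guarantees rely on a revealing condition (Liu et al. 2022), together with finite-dimensional structure when states are continuous (Cai et al. 2022). With an unknown sensor, the episodic sample complexity grows polynomially in the number of observations (Chen et al. 2023).

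**Learning from Mixing.** Filter stability justifies finite-window methods (Kara and Yüksel 2023). For finite models, Jordan and Kamgarpour (2026) obtain a sample complexity whose accuracy exponent deteriorates with the forgetting rate. Tan and Xu (2026) allow general spaces under a Doeblin condition and bounded observation densities. Their discounted regret bound has a $T^{3/4}$ statistical term, multiplied by a polynomial in the log-covering number of the class. Kakade et al. (2020) obtain $\sqrt T$ regret for nonlinear systems with an observed state and known features. We know of no published result that determines the regret exponent of (1).

## 3 Preliminaries

**Partially Observable MDP.** The state space $\mathcal S$ and observation space $\mathcal O$ are standard Borel, and there are $A\ge2$ actions. The first state has law $\nu$. At step $t$ the agent picks $a_t$, receives $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns $r(o_t)\in[0,1]$. The next state has density $\mathbb T_{a_t}(\cdot|s_t)$ with respect to $\nu$. All densities are Borel functions defined everywhere. Only $\mathbb T$ is unknown, so we call $\mathbb T$ the model.

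**The Sensor Operator.** Draw $s\sim\nu$ and $o\sim\mathbb O_a(\cdot|s)$. Let $\lambda_a$ be the law of $o$ and let $\nu_a(\cdot|o)$ be the conditional law of $s$. Define

$$\mathbb K_a:L^2(\nu)\to L^2(\lambda_a),\qquad \mathbb K_ag(o)=\int g(s)\,\nu_a(ds|o).$$

If the state has density $b$, the observation has density $\mathbb K_ab$ with respect to $\lambda_a$. In a finite model, $\mathbb K_a$ is the observation matrix with rescaled rows and columns.

**Beliefs and Likelihoods.** After the pair $(a,o)$, a belief density $b$ is updated to

$$s'\mapsto\frac{\mathbb K_a\big(b\,\mathbb T_a(s'|\cdot)\big)(o)}{\mathbb K_ab(o)}.$$

Write $z=(a,o)\in\mathcal Z$, and let $\int dz$ stand for $\sum_a\int\lambda_a(do)$. The likelihood of a word $z_{1:n}$ from the initial density $b$ is

$$P_b(z_{1:n})=\int b(s_1)\prod_{t<n}\mathbb T_{a_t}(s_{t+1}|s_t)\prod_{t\le n}\nu_{a_t}(ds_t|o_t)=\prod_{t\le n}\mathbb K_{a_t}b_t(o_t), \tag{2}$$

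where $b_t$ are the successive beliefs. We write $P=P_1$, and $P'$ for the likelihood of a second model $\mathbb T'$. Under a policy $\pi$, the word has density $\pi P_b$, where $\pi(z_{1:n})=\prod_t\pi(a_t|z_{<t})$.

## 4 Problem Formulation

Let $\mathcal F$ be a known set of probability densities on $\mathcal S$. The class $\mathcal M$ consists of all measurable models with $\mathbb T_a(\cdot|s)\in\mathcal F$ for every $s$ and $a$.

**Assumption 4.1 (Bounded Transition Densities).** There is $\gamma\in(0,1)$ such that $\gamma\le\phi\le1/\gamma$ for all $\phi\in\mathcal F$.

**Assumption 4.2 (Compactness).** The set $\mathcal F$ is totally bounded in the supremum norm.

For finite $\mathcal S$, these amount to the minimum transition probability assumption of Russo et al. (2024). They hold for (1) on a torus when the process noise has a continuous positive density. They also hold on $\mathbb R^d$ when $f$ has a known bound and the process noise has a Lipschitz log-density, with $\nu$ the noise law. Neither assumption restricts how $\mathbb T_a(\cdot|s)$ varies with $s$.

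**Assumption 4.3 (Spectral Decay).** The operators $\mathbb K_a$ are compact, and their singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy

$$\kappa:=\inf\Big\{q>0:\ \sum_a\sum_n\sigma_n(\mathbb K_a)^q<\infty\Big\}<\infty .$$

This bounds the singular values from above only. The sensor may be blind to entire coordinates.

**Learning Objective.** Let $\mathcal B$ be the closed convex hull of $\mathcal F\cup\{1\}$ in the supremum norm. It is compact and contains every belief that can occur. By (2),

$$\gamma P\le P_b\le P/\gamma\qquad(b\in\mathcal B). \tag{3}$$

Let $V_n(b)$ be the optimal expected $n$-step reward over all history-dependent policies, and set $D=\gamma^{-2}$.

**Lemma 4.4.** In every model of $\mathcal M$ the following hold.

1. Two beliefs in $\mathcal B$, updated with the same word of length $n$, end within total variation distance $(1-\gamma^2)^n$.
2. The oscillation of $V_n$ on $\mathcal B$ is at most $D$. There is a number $\rho^*$ with $|V_n(b)-n\rho^*|\le D$ for all $n$ and all $b\in\mathcal B$.

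Part 1 is classical (Del Moral and Guionnet 2001). The regret and the minimax regret are

$$\mathcal R_T=T\rho^*-\mathbb E\sum_{t=1}^Tr(o_t),\qquad \mathcal R_T^*=\inf_{\text{algorithms}}\ \sup_{\mathbb T\in\mathcal M}\mathcal R_T .$$

## 5 SCM Estimation Procedure

The model itself cannot be estimated, so we aim to predict observations. The first step is a version of the splitting technique of Nummelin (1978) with several regeneration laws. Put $B=2/\gamma$.

**Lemma 5.1 (Splitting).** For every $\delta\in(0,1)$ there are $\phi_1=1,\phi_2,\dots,\phi_J\in\mathcal B$ and $c_0>0$ such that every model can be written as

$$\mathbb T_a(s'|s)=(1-\delta)\sum_{j\le J}c_j(s,a)\phi_j(s')+\delta\,\mathbb U_a(s'|s).$$

Here $c_j\ge c_0$, $\sum_jc_j=1$, and $\mathbb U_a$ is a transition density with values in $[1/B,B]$.

Thus, with probability $1-\delta$, the chain draws a label $j$ and restarts from $\phi_j$. These restarts cut time into segments. A segment of length $\ell$ is described by the $J\times J$ matrix

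$$F^\ell_{ij}(z_{1:\ell})=\int\phi_i(s_1)\prod_{t<\ell}\mathbb U_{a_t}(s_{t+1}|s_t)\;c_j(s_\ell,a_\ell)\prod_{t\le\ell}\nu_{a_t}(ds_t|o_t). \tag{4}$$

Long segments can be made as rare as we wish, at the price of a larger constant $J$. This removes the mixing rate and the state dimension from the exponent below.

**Lemma 5.2 (Covering).** Fix $q>\kappa$. For every $\tau\in(0,1/2)$ there is a finite set $\Theta(\tau)\subset\mathcal M$ with $\log|\Theta(\tau)|\le C\tau^{-q}\log(1/\tau)$ and the following property. For every $\mathbb T\in\mathcal M$, some $\mathbb T'\in\Theta(\tau)$ satisfies

$$\int\pi\,\frac{P^2}{P'}\,dz_{1:n}\le e^{n\tau^2}\qquad\text{for all policies $\pi$ and all $n$.}$$

Following Yang and Barron (1999), we predict with the uniform mixture over a cover. With $\tau=T^{-1/(2+q)}$, define

$$\widehat P=\frac1{|\Theta(\tau)|}\sum_{\mathbb T'\in\Theta(\tau)}P',\qquad \beta=3\big(\log|\Theta(\tau)|+T\tau^2+3\log T\big)=O\big(T^{\frac q{2+q}}\log T\big). \tag{5}$$

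## 6 SCM-UCRL Algorithm

The algorithm is optimistic in the manner of UCRL (Jaksch et al. 2010). Its confidence sets are centred at an online predictor, as in Foster et al. (2021).

Time is divided into blocks of $m=\lceil2\gamma^{-2}\log T\rceil$ steps, and an episode consists of $L=\lceil\sqrt{T\beta}\,\rceil$ blocks. Let $I_k$ be the set of blocks of episode $k$ other than its last two, and let $I_{<k}=I_0\cup\dots\cup I_{k-1}$.

For $i\in I_k$, let $\mathcal H_i$ be the history before block $i$. Let $\pi_i$ be the policy that the agent will follow during blocks $i,i+1,i+2$ given $\mathcal H_i$. Each model, and also $\widehat P$, assigns a conditional law to these three blocks under $\pi_i$. We write $\mathsf H_i(\cdot,\cdot)$ for the Hellinger distance between two such laws.

> **Algorithm 1: SCM-UCRL**
>
> **Input:** the sensor, $\mathcal F$, the horizon $T$, and $q>\kappa$.
>
> In episode $0$, choose actions uniformly at random. In each episode $k\ge1$:
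>
> 1. Form $\mathcal C_k=\{\mathbb T'\in\Theta(T^{-2}):\ \sum_{i\in I_{<k}}\mathsf H_i^2(\mathbb T',\widehat P)\le\beta\}$.
> 2. Choose $\mathbb T_k\in\mathcal C_k$ with the largest $\rho^*$. If $\mathcal C_k$ is empty, take any fixed model.
> 3. Compute the belief of $\mathbb T_k$ from the history, and follow its optimal $mL$-step policy.

**Theorem 6.1.** Under Assumptions 4.1–4.3, Algorithm 1 satisfies

$$\sup_{\mathbb T\in\mathcal M}\mathcal R_T\le T^{\frac{1+q}{2+q}+o(1)}.$$

The $o(1)$ term depends only on $\mathcal F$, $\gamma$, $A$, $q$ and an upper bound on $\sum_{a,n}\sigma_n(\mathbb K_a)^q$. In particular, $\mathcal R_T^*\le T^{\frac{1+\kappa}{2+\kappa}+o(1)}$.

The difficulty is that a model may predict well under all past policies and badly under the next one. In a class of linear dimension $N$, this costs a power of $N$ (Russo and Van Roy 2013). Here the dimension needed to approximate the class is polynomial in $T$, so that argument would lose the exponent.

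We avoid the loss by freezing the possible observations. A *grid* of length $n$ and width $R$ is an array of observations $\omega=(\omega_{t,a,j})$, indexed by $t\le n$, actions $a$, and $j\le R$. Let $\mathcal Z_\omega$ be the finite set of words with $o_t\in\{\omega_{t,a_t,j}:j\le R\}$ for every $t$.

**Lemma 6.2 (Dimension on a Grid).** Fix $R\ge1$ and $c,\eta>0$. For all large $n$, every model has a function $\widetilde P$ on $\mathcal Z^n$ such that:

1. $\|P-\widetilde P\|_{L^2(dz)}\le e^{-cn}$;
2. for every grid $\omega$, the restrictions of all these functions to $\mathcal Z_\omega$ span a space of dimension at most $e^{\eta n}$.

We run the linear argument separately on each grid and then average over a random grid. The polynomial complexity of the sensor is then paid only once, through $\beta$. Random grids were used for planning by Rust (1997). Here they appear only in the analysis.

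**Remark 6.3 (Finite Models).** If $\mathcal S$ is finite, then $\kappa=0$ and $\sum_{a,n}\sigma_n(\mathbb K_a)^q\le A|\mathcal S|$. The minimax regret is then at most $T^{1/2+o(1)}$, uniformly over all sensors. This is weaker in $T$ than the bound of Russo et al. (2025a), but it does not involve $\alpha$.

## 7 Lower Bound and Exact Exponents

**Theorem 7.1.** Let Assumption 4.1 hold, and let all actions share one compact sensor operator $\mathbb K$, with observation law $\lambda$. Suppose that:

1. the singular functions $e_j,f_j$, with $\mathbb Ke_j=\sigma_jf_j$ and $\sigma_j>0$, are uniformly bounded;
2. $\mathcal F$ contains three densities that are affinely independent in $L^2(\nu)$ and whose mean rewards $\int r\,\mathbb K\phi\,d\lambda$ are not all equal;
3. $\mathcal F$ is convex or $\nu$ has no atoms.

Then $\mathcal R_T^*=\Omega(\sqrt T)$, and

$$\limsup_{T\to\infty}\frac{\log\mathcal R_T^*}{\log T}\ge\frac{1+\kappa}{2+\kappa},$$

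where the right side means $1$ if $\kappa=\infty$. If $\sigma_n=n^{-1/\kappa+o(1)}$ with $0<\kappa<\infty$, the same bound holds for the lower limit.

Now consider (1) on $(\mathbb R/2\pi\mathbb Z)^d$, with $s_1$ uniform and $M$ the projection on the first $p\le d$ coordinates. The noises are independent i.i.d. sequences, and $f$ ranges over all measurable maps.

**Corollary 7.2 (Exact Exponent).** Let $w$ have a continuous positive density. Let $\mathbb E e^{ik\cdot v}\to0$ as $|k|\to\infty$, which holds whenever $v$ has a density. Suppose that $x\mapsto\mathbb E\,r(M(x+w)+v)$ is not constant. Then

$$\limsup_{T\to\infty}\frac{\log\mathcal R_T^*}{\log T}=\frac{1+\kappa}{2+\kappa},\qquad\kappa=\inf\Big\{q>0:\sum_{k\in\mathbb Z^p}\big|\mathbb Ee^{ik\cdot v}\big|^q<\infty\Big\}.$$

The limit exists if $\kappa=0$, or if $0<\kappa<\infty$ and $\sigma_n=n^{-1/\kappa+o(1)}$.

The condition on $r$ only excludes problems in which every policy has zero regret. For sensor noise with independent coordinates, the corollary gives the following rates for all $d$ and $p$.

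| Noise in each coordinate | Singular values $\sigma_n$ | $\kappa$ | Minimax regret |
|---|---|---|---|
| Wrapped Gaussian | faster than any power | $0$ | $T^{1/2+o(1)}$ |
| Wrapped Laplace | $n^{-2+o(1)}$ | $1/2$ | $T^{3/5+o(1)}$ |
| Uniform on a proper arc | $n^{-1+o(1)}$ | $1$ | $T^{2/3+o(1)}$ |

## 8 Conclusions and Future Works

The decay of a known sensor's singular values bounds the regret exponent, and for additive sensors on a torus it determines the exponent. Three questions remain open.

**Other Sensors.** When the singular functions are unbounded, we do not claim that Theorem 6.1 is tight.

**Weaker Mixing.** Assumption 4.1 excludes Gaussian process noise on $\mathbb R^d$. It would be useful to replace it by a drift and minorization condition.

**Computation.** We do not know whether an efficient algorithm attains the same exponent.

## A Notation and Useful Results

We use $\mathrm{TV}(Q,Q')=\frac12\int|Q-Q'|$ and $\mathsf H^2(Q,Q')=\int(\sqrt Q-\sqrt{Q'})^2$. Recall that $\mathrm{TV}\le\mathsf H$, $\mathsf H^2\le2\,\mathrm{TV}$, $\mathrm{TV}^2\le\chi^2$ and $\mathrm{KL}\le\chi^2$. The constant $C$ may change between lines and never depends on $T$ or on the model. We also use four standard facts.

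**(F1)** For two laws of a pair $(x,y)$,

$$\mathbb E_{x\sim Q}\mathrm{TV}\big(Q(\cdot|x),Q'(\cdot|x)\big)\le2\,\mathrm{TV}(Q,Q'),\qquad\mathbb E_{x\sim Q}\mathsf H^2\big(Q(\cdot|x),Q'(\cdot|x)\big)\le4\,\mathsf H^2(Q,Q').$$

Both follow from the triangle inequality applied to $Q$, $Q'$ and $Q(dx)Q'(dy|x)$.

**(F2)** The total variation distance between two laws of a sequence is at most the expected sum of the distances between their one-step conditional laws. The expectation may be taken under either law.

**(F3)** (John's theorem.) For any seminorm $|\cdot|$ on a space of dimension at most $N$, there is a positive semidefinite $\Lambda$ with $|\psi|^2\le\psi^\top\Lambda\psi\le N|\psi|^2$.

**(F4)** (Russo and Zou 2016.) Suppose that, for each fixed $w$, $X(\xi,w)$ is centred Gaussian with variance at most $v$. Then any random $W$ satisfies $\mathbb E|X(\xi,W)|\le\sqrt{2v(I(\xi;W)+\log2)}$. Indeed, the Donsker–Varadhan formula gives $u\,\mathbb E|X|\le I(\xi;W)+\log2+u^2v/2$ for all $u>0$.

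## B Proofs of the Lemmas

### B.1 Proof of Lemma 4.4

*Part 1.* Given the word, the states $s_1,\dots,s_{n+1}$ form a Markov chain whose kernels do not depend on the initial belief. By (2), each kernel is proportional to $\mathbb T_{a_t}(s'|s)\mu_t(ds')$, for a measure $\mu_t$ that does not depend on $s$. It therefore dominates $\gamma^2\mu_t/\mu_t(\mathcal S)$ and contracts total variation by the factor $1-\gamma^2$.

*Part 2.* The function $V_n$ is convex in the initial law and nondecreasing in $n$. Let $\overline V_n$ be its supremum over all initial laws. After one step, every belief dominates $\gamma\nu$. Hence

$$\overline V_n\le1+\gamma V_n(1)+(1-\gamma)\overline V_n,$$

so $\overline V_n-V_n(1)\le1/\gamma$.

For $b\in\mathcal B$ we have $1\ge\gamma b$. Convexity gives $V_n(1)\le\gamma V_n(b)+(1-\gamma)\overline V_n$, and so $\overline V_n-V_n(b)\le\gamma^{-2}$.

Finally, $\overline V_n$ is subadditive in $n$ and $\inf_{\mathcal B}V_n$ is superadditive. Their difference is bounded. By Fekete's lemma they have a common growth rate $\rho^*$, and $\inf_{\mathcal B}V_n\le n\rho^*\le\overline V_n$. ∎

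### B.2 Proof of Lemma 5.1

Let $\phi_1=1,\dots,\phi_J$ be a $\gamma\delta/4$-net of $\mathcal B$. Give weight $1-\gamma^2\delta/4$ to the net point nearest to $\mathbb T_a(\cdot|s)$, and spread the remaining weight uniformly. Then $c_j\ge c_0:=\gamma^2\delta/(4J)$ and

$$\Big\|\mathbb T_a(\cdot|s)-\sum_jc_j(s,a)\phi_j\Big\|_\infty\le\gamma\delta/2.$$

The function $\mathbb U=\mathbb T+\frac{1-\delta}\delta\big(\mathbb T-\sum_jc_j\phi_j\big)$ integrates to one and is within $\gamma/2$ of $\mathbb T$. ∎

We record two consequences of (4). Pointwise,

$$F^\ell_{ij}\ge c_0B^{-\ell},\qquad\sum_jF^\ell_{ij}\le B^\ell. \tag{6}$$

For fixed actions $a_{1:\ell}$,

$$F^\ell_{ij}=(\mathbb K_{a_1}\otimes\dots\otimes\mathbb K_{a_\ell})\,g^{\,a_{1:\ell}}_{ij}\qquad\text{with}\qquad\|g^{\,a_{1:\ell}}_{ij}\|_{L^2(\nu^{\otimes\ell})}\le B^\ell. \tag{7}$$

### B.3 Proof of Lemma 5.2

Let $S_q=\sum_{a,n}\sigma_n(\mathbb K_a)^q$. Choose $\delta$ so small that $u:=2AB^{3/2}\delta^{1/2}$ satisfies $u^qS_q\le1/2$, and apply Lemma 5.1.

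Augment the trajectory with the restart times and labels. The policy still sees only actions and observations. Given the earlier segments and the entry label $i$, the next segment $(\ell,z_{1:\ell},j)$ has density

$$(1-\delta)\delta^{\ell-1}\,\pi(z_{1:\ell}\mid\text{past})\,F^\ell_{ij}(z_{1:\ell}).$$

By (6) and $\pi\le1$, the $\chi^2$ divergence between these laws under $\mathbb T$ and $\mathbb T'$ is at most

$$\varrho(\mathbb T,\mathbb T')^2:=\frac1{c_0\delta}\sum_{\ell,i,j}(\delta B)^\ell\,\|F^\ell_{ij}-F'^{\,\ell}_{ij}\|^2_{L^2(dz)}.$$

For the first $n$ segments we therefore have $1+\chi^2\le(1+\varrho^2)^n$. The first $n$ steps are a function of these segments, so data processing gives $\int\pi P^2/P'\le e^{n\varrho^2}$.

It remains to cover $\mathcal M$ in the pseudometric $\varrho$. Associate with each model the vector with components $g^{\,a_{1:\ell}}_{ij}/(J(2AB)^\ell)$, in the Hilbert direct sum over $(\ell,i,j,a_{1:\ell})$. By (7), its squared norm is at most $\sum_{\ell\ge1}A^\ell(2A)^{-2\ell}\le1$.

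Then $\varrho$ is the distance between the images of these vectors under the block-diagonal operator with blocks

$$J(c_0\delta)^{-1/2}\,u^\ell\;\mathbb K_{a_1}\otimes\dots\otimes\mathbb K_{a_\ell}.$$

Singular values multiply under tensor products. The $q$-th powers of the singular values of this operator thus sum to $C\sum_\ell(u^qS_q)^\ell\le C$.

At most $C\tau^{-q}$ singular values exceed $\tau/4$. The image of the unit ball is therefore within $\tau/4$ of a ball of bounded radius in a space of that dimension. A volume bound splits $\mathcal M$ into at most $(C/\tau)^{C\tau^{-q}}$ classes of $\varrho$-diameter at most $\tau$. Take one model from each class. ∎

### B.4 Proof of Lemma 6.2

*Constants.* Choose them in the following order:

- $\theta\in(0,1/2)$ with $\theta\log(2e^3AR/\theta)\le\eta/2$;
- $\delta$ with $8AB\delta^{\theta/2}\le e^{-c}$;
- $J$ from Lemma 5.1, and $\ell_0=1+\lfloor\log J\rfloor$.

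Expanding every transition in (2) gives

$$P(z_{1:n})=\sum_{h\ge1}\ \sum_{\ell_1+\dots+\ell_h=n}(1-\delta)^{h-1}\delta^{n-h}\;\mathbf e_1^\top F^{\ell_1}\cdots F^{\ell_h}\mathbf 1, \tag{8}$$

where each matrix is evaluated on its own segment of the word.

For a matrix-valued function, put $\|F\|=\big\|\max_i\sum_j|F_{ij}|\big\|_{L^2(dz)}$. This norm is submultiplicative across disjoint segments. By (6), $\|F^\ell\|\le(AB)^\ell$.

For $\ell\le\ell_0$, project the entries in (7) on sufficiently many leading singular functions. This gives

$$F^\ell=F^\ell_{\rm low}+F^\ell_{\rm high},\qquad\|F^\ell_{\rm high}\|\le\delta^{\ell_0}.$$

The entries of $F^\ell_{\rm low}$ lie in a fixed finite-dimensional space of functions. Let $\vartheta\in\mathbb R^{d_0}$ collect their coordinates for all $\ell\le\ell_0$. The number $d_0$ is independent of $n$, and it can be bounded using only $q$, $S_q$ and the constants above.

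*Truncation.* Substitute this decomposition in (8), which produces at most $4^n$ terms. Call a segment of a term *irregular* if it carries a high part or has length $\ell>\ell_0$. Give it weight $\max(\ell,\ell_0)$. Define $\widetilde P$ as the sum of the terms whose irregular segments have total weight at most $\theta n$.

A low segment has norm at most $(2AB)^\ell$. A long segment carries the factor $\delta^{\ell-1}\le\delta^{\ell/2}$. A term of total weight $w$ therefore has norm at most $(2AB)^n\delta^{w/2}$, and

$$\|P-\widetilde P\|_{L^2(dz)}\le(8AB\delta^{\theta/2})^n\le e^{-cn}.$$

*Dimension.* We count monomials, as in the method of types (Csiszár 1998). The irregular segments of a retained term cover at most $\theta n$ positions. The number of possible placements is thus at most

$$\sum_{j\le\theta n}\binom nj2^j\le(2e/\theta)^{\theta n}.$$

There are at most $\theta n/\ell_0$ irregular segments. Their entry and exit labels can be chosen in at most $J^{2\theta n/\ell_0}\le e^{2\theta n}$ ways.

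Fix the placement and these labels, and sum over everything else. The result is a product of two factors.

- The first is a function of the letters in the irregular segments. On $\mathcal Z_\omega$, such functions form a space of dimension at most $(AR)^{\theta n}$.
- The second is a polynomial of degree at most $n$ in $\vartheta$. Its coefficients are functions of the word that do not depend on the model. It thus lies in a fixed space of dimension at most $(n+1)^{d_0}$.

The total dimension is at most $(2e^3AR/\theta)^{\theta n}(n+1)^{d_0}$, which is below $e^{\eta n}$ for large $n$. ∎

## C Proof of Theorem 6.1

Take $T$ large. By Lemma 5.2, some member of $\Theta(T^{-2})$ has a $T$-step law within total variation $1/T$ of the true one, under every policy. By Lemma 4.4, the regrets in these two models differ by at most $2D+2$. We may therefore assume that the true model $\mathbb T$ lies in $\Theta(T^{-2})$.

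The initial episode and a final incomplete episode cost at most $2mL$. Below, only complete episodes are considered. Their number $K$ satisfies $KL\le T$.

### C.1 Confidence Sets

Lemma 5.2 gives $\mathbb E[(P/\widehat P)(z_{1:T})]\le|\Theta(\tau)|e^{T\tau^2}$.

Fix a residue $j$ modulo $3$. The triples of blocks starting at indices $i\equiv j$ in $\bigcup_kI_k$ are disjoint. On such a triple, the square root of the conditional likelihood ratio has conditional mean $1-\mathsf H_i^2/2\le e^{-\mathsf H_i^2/2}$. On every other step its conditional mean is at most one. Hence

$$\mathbb E\Big[\sqrt{(\widehat P/P)(z_{1:T})}\;\exp\Big(\tfrac12\sum_{i\equiv j}\mathsf H_i^2(\mathbb T,\widehat P)\Big)\Big]\le1.$$

Apply Markov's inequality at level $1/T$ to these four expectations. With probability at least $1-4/T$, we get $\sum_i\mathsf H_i^2(\mathbb T,\widehat P)\le\beta$.

Call episode $k\ge1$ *good* if $\mathbb T\in\mathcal C_k$. This event is determined when the episode starts. Episodes that are not good contribute at most $4$ to the expected regret. In a good episode, the triangle inequality gives

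$$\sum_{i\in I_{<k}}\mathsf H_i^2(\mathbb T_k,\mathbb T)\le4\beta. \tag{9}$$

### C.2 Regret in a Good Episode

Condition on the history at the start of a good episode $k$, and write $\mathbb T'=\mathbb T_k$. Let $d_i$ be the total variation distance between the conditional laws of block $i$ under $\mathbb T$ and $\mathbb T'$.

By optimism and Lemma 4.4, the value of the episode in $\mathbb T'$ is at least $mL\rho^*-D$. Telescope the Bellman equation of $\mathbb T'$ over the blocks, along the beliefs of $\mathbb T'$. The reward of a block plus the remaining value has oscillation at most $m+D$. The regret of the episode is thus at most

$$D+(m+D)\sum_i\mathbb E\,d_i. \tag{10}$$

**A coarse bound.** We claim that, for every history and every continuation policy,

$$\mathbb E[d_{i+1}\mid\mathcal H_i]\le\tfrac12. \tag{11}$$

By (9), some block $i_0$ of the uniform episode has

$$\mathsf H_{i_0}(\mathbb T',\mathbb T)\le2\sqrt{\beta/(L-2)}=T^{-\Omega(1)}.$$

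Let $\bar b,\bar b'$ be the beliefs of the two models at its start. Put $\ell=\lceil\sqrt{\log T}\,\rceil\le m$. For a word $w$ of length $\ell$ and an action $a$, let $\Delta(w,a)$ be the total variation distance between the two predictions of the next observation, computed from $\bar b$ and $\bar b'$.

Under uniform actions and the initial belief $\bar b$, (F1) bounds the mean of $\Delta$ by $2\mathsf H_{i_0}$. Under any other policy and initial belief in $\mathcal B$, the density of $(w,a)$ is larger by a factor of at most $\gamma^{-2}A^{\ell+1}$, by (3).

By Lemma 4.4, the actual predictions at a step $t$ differ by at most $\Delta(z_{t-\ell:t-1},a_t)+2(1-\gamma^2)^\ell$. For $t$ in block $i+1$, this window lies after $\mathcal H_i$. So (F2) gives

$$\mathbb E[d_{i+1}\mid\mathcal H_i]\le2m\big(\gamma^{-2}A^{\ell+1}\mathsf H_{i_0}+(1-\gamma^2)^\ell\big).$$

The right side tends to zero, which proves (11).

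**Passing to a linear quantity.** Split a word of length $3m$ as $(x,y)$, where $x$ is its first block. Define

$$\Psi_k(x,y)=P'(x,y)-P'(x)P(y|x),\qquad G_k(\pi)=\int\pi\,|\Psi_k|\,dz.$$

Both likelihoods start from the density $1$. The function $\Psi_k$ is linear in the likelihoods of $\mathbb T'$.

Let $i\in I_k$, and regard $g=\mathbb E[d_{i+2}\mid\mathcal H_{i+1}]$ as a function of the word $x$ in block $i$. By (11), $0\le g\le1/2$. Changing the law of $x$ from $\mathbb T$ to $\mathbb T'$ therefore changes the mean of $g$ by at most $d_i/2$.

By (F1), $g(x)$ is at most the $L^1$ distance between the two conditional laws of the next two blocks $y$. By Lemma 4.4, starting both beliefs from $1$ before $x$ changes this distance by at most $4T^{-2}$. Applying (3) to the law of $x$ under $\mathbb T'$, we obtain

$$\mathbb E[d_{i+2}\mid\mathcal H_i]\le\tfrac12d_i+\gamma^{-1}G_k(\pi_i)+4T^{-2}.$$

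Sum over $i\in I_k$, bound the first two distances of the episode by one each, and rearrange:

$$\sum_i\mathbb E\,d_i\le5+2\gamma^{-1}\sum_{i\in I_k}\mathbb E\,G_k(\pi_i). \tag{12}$$

### C.3 Exploration on a Random Grid

We show that, on every realized trajectory,

$$\sum_{k\text{ good}}\ \sum_{i\in I_k}G_k(\pi_i)\le T^{o(1)}\sqrt{T\beta}. \tag{13}$$

Fix the trajectory, so that all $\mathbb T_k$ and $\pi_i$ are fixed. Fix also $\eta\in(0,1)$.

**The grid.** Draw a grid $\omega$ of length $3m$ and width $R$, with independent entries $\omega_{t,a,j}\sim\lambda_a$. Obtain $d_\omega z$ from $dz$ by replacing $\lambda_a$ at time $t$ with the empirical measure of $\omega_{t,a,1},\dots,\omega_{t,a,R}$. This measure has total mass $A^{3m}$. By independence across times,

$$\mathbb E_\omega\int h\,d_\omega z=\int h\,dz\qquad\text{for every }h\ge0. \tag{14}$$

Define

$$W_\omega=\prod_{t\le3m}\ \max_a\sup_{b\in\mathcal B}\ \frac1R\sum_{j\le R}\mathbb K_ab(\omega_{t,a,j}).$$

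We have $W_\omega\ge1$ because $1\in\mathcal B$. If $\mathcal B$ has an $\eta/2$-net of size $J'$, each factor has mean at most $1+\eta/2+AJ'/(\gamma\sqrt R)$. We can thus fix $R$, independently of $T$, so that $\mathbb E_\omega W_\omega\le e^{3\eta m}$.

Let $G_{k,\omega}(\pi)=\int\pi|\Psi_k|\,d_\omega z$. Each of the two terms of $\Psi_k$ has the form $\prod_t\mathbb K_{a_t}b_t(o_t)$, with $b_t\in\mathcal B$ determined by $z_{<t}$. Integrating backwards in time shows that each has mass at most $W_\omega$ under $\pi\,d_\omega z$. Hence $G_{k,\omega}\le2W_\omega$, and Cauchy–Schwarz gives

$$G_{k,\omega}(\pi)^2\le4W_\omega\int\pi\,P'(x)\Big(\sqrt{P'(y|x)}-\sqrt{P(y|x)}\Big)^2d_\omega z.$$

Take $\pi=\pi_i$, divide by $W_\omega$, and average using (14). Then replace the initial density $1$ by the beliefs of the two models at block $i$. For the law of $x$, this costs a factor $1/\gamma$ by (3). For each conditional law of $y$, it costs a squared Hellinger distance of at most $2T^{-2}$ by Lemma 4.4. Now (F1) yields

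$$\mathbb E_\omega\big[G_{k,\omega}(\pi_i)^2/W_\omega\big]\le48\gamma^{-1}\big(\mathsf H_i^2(\mathbb T_k,\mathbb T)+T^{-2}\big). \tag{15}$$

**Low dimension.** Apply Lemma 6.2 at lengths $m$ and $3m$, and set

$$\widetilde\Psi_k=\widetilde P'(x,y)-\widetilde P'(x)P(y|x).$$

For each $\omega$, the restrictions of the $\widetilde\Psi_k$ to $\mathcal Z_\omega$ lie in one space $\mathcal L_\omega$, of dimension at most $N=2e^{3\eta m}$.

Let $E_{k,\omega}=\int|\Psi_k-\widetilde\Psi_k|\,d_\omega z$. Since $P(y|x)\le\gamma^{-2m}$,

$$\mathbb E_\omega E_{k,\omega}^2\le A^{3m}\big(e^{-3cm}+(A/\gamma^2)^me^{-cm}\big)^2\le T^{-2}, \tag{16}$$

provided that the constant $c$ in Lemma 6.2 is large enough.

On $\mathcal L_\omega$, define seminorms and a norm by

$$|\psi|_i=\int\pi_i|\psi|\,d_\omega z,\qquad|\psi|_\circ=(\gamma/A)^{3m}\int|\psi|\,d_\omega z.$$

Put $S_{k,\omega}=|\widetilde\Psi_k|_\circ^2+\sum_{i\in I_{<k}}|\widetilde\Psi_k|_i^2$. Combining $|\Psi_k|\le\gamma^{-3m}$ with (9), (15) and (16) gives

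$$\mathbb E_\omega[S_{k,\omega}/W_\omega]\le C\beta\qquad\text{for every good }k. \tag{17}$$

**A potential for each grid.** Fix $\omega$. We use the determinant potential from linear bandits (Abbasi-Yadkori et al. 2011). Let $\Lambda_\circ$ and $\Lambda_i$ be given by (F3), and set

$$\Sigma_k=\Lambda_\circ+\sum_{i\in I_{<k}}\Lambda_i,\qquad x_k=\log\det\Sigma_{k+1}-\log\det\Sigma_k\ge0.$$

Since $\Lambda_i\preceq N(A/\gamma)^{6m}\Lambda_\circ$, we have $\sum_kx_k\le\Gamma:=CN\log T$. Also $\Sigma_{k+1}\preceq e^{x_k}\Sigma_k$, so

$$\sum_{i\in I_k}|\widetilde\Psi_k|_i^2\le(e^{x_k}-1)\,N\,S_{k,\omega}.$$

At most $\Gamma$ episodes have $x_k>1$. For these we use $G_{k,\omega}\le2W_\omega$. For the others we use $e^{x_k}-1\le2x_k$, and apply Cauchy–Schwarz first over $i$ and then over $k$. With all sums over $k$ restricted to good episodes, this gives

$$\sum_k\sum_{i\in I_k}G_{k,\omega}(\pi_i)\le2\Gamma LW_\omega+\Big(2LN\Gamma\sum_kS_{k,\omega}\Big)^{1/2}+L\sum_kE_{k,\omega}.$$

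**Averaging.** By (14), the mean of the left side is the left side of (13). By Cauchy–Schwarz and (17),

$$\mathbb E_\omega\Big(\sum_kS_{k,\omega}\Big)^{1/2}\le\big(\mathbb E_\omega W_\omega\cdot CK\beta\big)^{1/2}.$$

Using $KL\le T$ and (16), the mean of the right side is at most $Ce^{6\eta m}\sqrt{T\beta}\,\log T$. Since $m=O(\log T)$ and $\eta$ was arbitrary, (13) follows.

### C.4 Conclusion

Sum (10) and (12) over the good episodes and apply (13):

$$\mathcal R_T\le C+2mL+CmK+T^{o(1)}\sqrt{T\beta}.$$

Here $K\le\sqrt T$, and $\sqrt{T\beta}\le T^{\frac{1+q}{2+q}+o(1)}$ by (5). The sensor entered the constants only through $S_q$. The bound on $\mathcal R_T^*$ follows by letting $q$ decrease to $\kappa$. ∎

## D Proofs of Theorem 7.1 and Corollary 7.2

### D.1 A Triangle of Transition Densities

We use only models whose transition densities lie in the triangle spanned by the three densities $\phi_1,\phi_2,\phi_3$ of condition 2. Lemma 4.4 applies to these models. If $\mathcal F$ is convex, they belong to $\mathcal M$.

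Suppose instead that $\nu$ has no atoms. The barycentric coordinates $c_j(\cdot,a)$ of such a model are then weak $L^2(\nu)$ limits of the indicators of partitions of $\mathcal S$ into three sets. To see this, identify $(\mathcal S,\nu)$ with the unit interval and divide each dyadic interval in the average proportions. Each partition defines a model in $\mathcal M$.

The likelihood is a product of matrices with entries $\mathbb K(c_j\phi_i)$, with $\phi_i$ replaced by $1$ at the first step. These entries converge in $L^2$ because $\mathbb K$ is compact. The $T$-step laws therefore converge in total variation, uniformly over policies. By Lemma 4.4, any lower bound for the triangle holds for $\mathcal M$ up to an additive $2D$.

Let $\psi_0$ be the centroid of the triangle. Choose linearly independent $\psi_1,\psi_2$ such that $\psi_0+y\psi_1+z\psi_2$ lies in the triangle whenever $|y|,|z|\le1$, and such that

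$$\int r\,\mathbb K\psi_1\,d\lambda=0,\qquad\int r\,\mathbb K\psi_2\,d\lambda=c_r>0.$$

Each $\psi_i$ is bounded by $1/\gamma$. Put $r_0=\int r\,\mathbb K\psi_0\,d\lambda$. Set $\varsigma(a)=1$ for one action and $\varsigma(a)=-1$ for the others.

Consider the two models $\mathbb T_a=\psi_0\pm cT^{-1/2}\varsigma(a)\psi_2$. Their $T$-step laws have KL divergence $O(c^2)$, hence total variation at most $1/2$ for small $c$. Every action is suboptimal by $2cc_rT^{-1/2}$ in one of the two. This proves $\mathcal R_T^*=\Omega(\sqrt T)$.

### D.2 The Main Construction

**Lemma D.1.** For every $\Lambda\ge1$ there are $c>0$ and $n_0$ with the following property. If

$$n\ge n_0,\qquad0<\sigma_n\le\Lambda\sigma_{4n},\qquad T\ge n\sigma_n^{-2}\log^2T,$$

then $\mathcal R_T^*\ge c\sqrt{nT}$.

*Proof.* We choose small constants $\zeta\le\gamma^2/4$ and $\theta\le1$, and then a large $n_0$, in this order. The constants $C$ below do not depend on these choices. Put $\varepsilon=\theta\sqrt{n/T}$.

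**The prior.** Consider the functions $v\in\operatorname{span}(e_1,\dots,e_{4n})$ such that $v\psi_i/\psi_0$ is orthogonal to $e_1,\dots,e_n$ for $i=0,1,2$. These are $3n$ linear conditions, so there are orthonormal solutions $v_1,\dots,v_n$. For $\xi\sim\mathcal N(0,I_n)$, let

$$g=\frac{\theta}{\sigma_n\sqrt T}\sum_{j\le n}\xi_j\frac{v_j}{\psi_0},\qquad U_i=\mathbb K(g\psi_i).$$

The orthogonality conditions and the choice of span give

$$\|U_i\|_2\le\frac{C\theta|\xi|}{\sqrt T}\quad(i=0,1,2),\qquad\|U_0\|_2\ge\frac{\theta|\xi|}{\Lambda\sqrt T}. \tag{18}$$

By Bessel's inequality and the boundedness of the singular functions,

$$\sum_jv_j(s)^2\le Cn,\qquad\sum_j(\mathbb Kv_j)(o)^2\le\sum_{n<j\le4n}\sigma_j^2f_j(o)^2\le Cn\sigma_n^2.$$

So $U_0(o)$ is a centred Gaussian variable whose variance is at most $C\varepsilon^2$. By (18), this variance integrates to at least $\varepsilon^2/\Lambda^2$. Hence

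$$\mathbb E\|U_0\|_1\ge2c_1\varepsilon \tag{19}$$

for some $c_1>0$ that is independent of $\zeta$ and $\theta$.

Also $\operatorname{Var}g(s)\le C/\log^2T$. If $\bar g$ denotes $g$ clipped to $[-\zeta,\zeta]$, the Gaussian tail bound gives $\mathbb E\|g-\bar g\|_2^2\le T^{-4}$ once $n_0$, and therefore $T$, is large.

**The models.** The functions $\psi_0,\psi_1,\psi_2$ are linearly independent. Choose $h$ in their span with

$$\|h\|_\infty=\zeta,\qquad\int h\psi_0\,d\nu=\int h\psi_2\,d\nu=0,\qquad c_h:=\int h\psi_1\,d\nu>0.$$

Define

$$\mathbb T^\xi_a(\cdot|s)=\psi_0+\bar g(s)\,\psi_1+\varsigma(a)h(s)\,\psi_2.$$

For $t\ge2$, the belief is $b_t=\psi_0+Y_t\psi_1+Z_t\psi_2$, with $|Y_t|,|Z_t|\le\zeta$ and

$$Y_{t+1}=\frac{\mathbb K(\bar gb_t)}{\mathbb Kb_t}(o_t),\qquad Z_{t+1}=\varsigma(a_t)\frac{\mathbb K(hb_t)}{\mathbb Kb_t}(o_t). \tag{20}$$

Let $u_t(o)\in[-1,1]$ be the mean of $\varsigma(a_{t+1})$ given $(z_{<t},a_t)$ and $o_t=o$. Conditioning successively gives, for $t\ge2$,

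$$
\begin{aligned}
\mathbb E\,r(o_{t+2})-r_0&=c_r\,\mathbb EZ_{t+2}=c_rc_h\,\mathbb E[\varsigma(a_{t+1})Y_{t+1}]\\
&=c_rc_h\,\mathbb E\langle u_t,\mathbb K(\bar gb_t)\rangle_{L^2(\lambda)}.
\end{aligned}\tag{21}
$$

Up to an error of expected norm $O(T^{-2})$, the function $\mathbb K(\bar gb_t)$ equals $U_0+Y_tU_1+Z_tU_2$.

**The informed agent.** An agent that knows $\xi$ can use $u_t=\operatorname{sign}U_0$. Averaged over $\xi$, the inner product in (21) is then at least $2c_1\varepsilon-C\zeta\varepsilon-O(T^{-2})$, by (18) and (19). For small $\zeta$ and large $n_0$,

$$\mathbb E_\xi\,\rho^*(\mathbb T^\xi)\ge r_0+c_rc_hc_1\varepsilon. \tag{22}$$

**The information available to a learner.** Compare with the model $\xi=0$, whose belief on the same history is $b_t^0=\psi_0+Z_t^0\psi_2$. We have $Z_2=Z_2^0$. By (20),

$$|Z_{t+1}-Z^0_{t+1}|\le\frac{2\zeta}{\gamma}\|b_t-b_t^0\|_\infty\le\tfrac12\big(|Y_t|+|Z_t-Z_t^0|\big).$$

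Squaring and summing gives $\sum_{t\le T}(Z_t-Z_t^0)^2\le\sum_{t\le T}Y_t^2$.

By (18), (20) and $\mathbb Kb_t\ge\gamma$, we have $\mathbb EY_t^2\le C\varepsilon^2$ for $t\ge3$, where the expectation includes $\xi$. The one-step KL divergence is at most $\gamma^{-1}\|b_t-b_t^0\|_\infty^2$. The chain rule therefore gives, for any learner $\pi$,

$$I(\xi;z_{1:T})\le\mathbb E_\xi\,\mathrm{KL}(\pi P^\xi\,\|\,\pi P^0)\le C(1+T\varepsilon^2)=C(1+\theta^2n).$$

**The learner's reward.** For a fixed $u$ with $|u|\le1$, (18) shows that $\langle u,U_i\rangle$ is centred Gaussian with variance at most $C\theta^2/T$. The function $u_t$ is determined by the history, so (F4) gives

$$\sum_{i=0}^2\mathbb E|\langle u_t,U_i\rangle|\le\frac{C\theta}{\sqrt T}\sqrt{1+\theta^2n}\le C\varepsilon\,(n^{-1/2}+\theta).$$

For small $\theta$ and large $n_0$, the expected inner product in (21) is at most $c_1\varepsilon/2$. Comparing with (22), the regret averaged over $\xi$ is at least

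$$\tfrac12c_rc_hc_1\varepsilon\,(T-3)-3=\Omega(\sqrt{nT}).\qquad∎$$

### D.3 Choice of the Scale

The case $\kappa=0$ was settled in D.1. Otherwise fix $0<q<\kappa$ and put $y_j=4^{j/q}\sigma_{4^j}$. This sequence is unbounded, since $\sigma_n=O(n^{-1/q})$ would imply $\kappa\le q$.

Hence $y_{j+1}\ge\max(y_j,1)$ for infinitely many $j$. For each such $j$, the number $n=4^j$ satisfies

$$\sigma_n\le4^{1/q}\sigma_{4n},\qquad\sigma_n\ge(4n)^{-1/q}.$$

Apply Lemma D.1 with $T=\lceil n^{1+2/q}\log^3n\rceil$. Along this sequence of horizons,

$$\mathcal R_T^*\ge c\sqrt{nT}=T^{\frac{1+q}{2+q}-o(1)}.$$

Letting $q$ increase to $\kappa$ proves the bound on the upper limit.

If $\sigma_n=n^{-1/\kappa+o(1)}$, then $\log y_j=c'j+o(j)$ with $c'>0$. Given any large $T$, let $j_T$ be the largest integer with $4^{j_T(1+2/q)}\log^3T\le T$. A maximizer $j+1$ of $y$ on $\{0,\dots,j_T\}$ has $j=(1-o(1))j_T$, and it satisfies $y_{j+1}\ge\max(y_j,1)$. Lemma D.1 then gives the same bound at this $T$. ∎

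### D.4 Proof of Corollary 7.2

Take $\nu$ uniform, and let $\mathcal F$ be the set of translates of the density of $w$. Assumptions 4.1 and 4.2 follow from continuity, positivity and the compactness of the torus.

The observation law $\lambda$ is uniform. The operator $\mathbb K$ maps $e^{ik\cdot Ms}$ to $\mathbb E[e^{-ik\cdot v}]\,e^{ik\cdot o}$ and annihilates all other characters. Its nonzero singular values are therefore the nonzero numbers $|\mathbb Ee^{ik\cdot v}|$, and it is compact. Its real singular functions can be taken to be sinusoids, bounded by $\sqrt2$.

By the condition on $r$, two translates have different mean rewards. In particular, the density of $w$ has a nonzero Fourier coefficient at some nonzero frequency. Under translation this coefficient traces a circle, so the translates do not lie on a line. Adding a third translate gives condition 2 of Theorem 7.1.

The lower bound now follows from Theorem 7.1. The upper bound follows from Theorem 6.1 when $\kappa<\infty$, and from $\mathcal R_T^*\le T$ otherwise. ∎
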